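# Policy Iteration for Optimal Stopping and the Constant π/4

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares policy iteration for discounted optimal stopping of a finite Markov chain. The $Q$-function is represented by arbitrary linearly independent basis functions and fitted under the steady-state distribution. We prove that the method terminates whenever the discount factor is at most $\pi/4$. For any fixed smaller discount factor, the number of iterations is at most linear in the number of states. For every rational discount factor above $2\pi/(4+\pi)$, the method can cycle, it can take exponentially many iterations, and deciding whether it terminates is PSPACE-complete.

The second constant is the exact threshold in the limit of slowly moving chains. The first is the exact threshold, in terms of the spectral norm of $M$, for Newton's method on the equation $u=b+M\max[u,0]$. For unrestricted chains, we locate the threshold only between the two constants. We also show that the primal-dual active set method for nonnegative quadratic programming always terminates when the Hessian is positive definite with condition number at most $(4+\pi)/(4-\pi)$, and that no larger constant suffices.

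## 1 INTRODUCTION

Dynamic programming offers two basic methods, and they work for different reasons. Value iteration converges because the Bellman operator is a contraction. Policy iteration terminates because the operator is also monotone, so that each policy improves on the last. Projection onto the span of a set of basis functions can destroy both properties.

Tsitsiklis and Van Roy (1997) discovered that, in optimal stopping, the contraction survives. Their variant of $Q$-learning therefore converges to the unique solution $r^*$ of a projected Bellman equation. Monotonicity does not survive. Their setting thus separates the two properties and raises a question: *how much contraction does policy iteration need in order to do without monotonicity?*

The method concerned is least-squares policy iteration (Lagoudakis and Parr, 2003), which Li, Szepesvári, and Schuurmans (2009) applied to American options. In general decision problems it can oscillate, and Bertsekas (2011) discusses monotonicity conditions that prevent this. For stopping problems, Yu and Bertsekas (2007) compute $r^*$ by methods based on projected value iteration, and Chen et al. (2019) use Newton directions with diminishing stepsizes. These results do not determine when policy iteration itself reaches $r^*$.

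The closest earlier work is in optimization, where the same iteration is called the semismooth Newton method or the primal-dual active set method. Hintermüller, Ito, and Kunisch (2002) and Kunisch and Rendl (2003) give sufficient conditions for its convergence. Ben Gharbia and Gilbert (2012) construct cycles for $P$-matrices, and Armijo, Bello-Cruz, and Haeser (2023) do so for positive definite matrices. The best spectral norm condition we know is that of Barrios et al. (2016), which in our setting requires a discount factor below $1/2$.

In this paper, we replace $1/2$ by $\pi/4$ and show that contraction alone can yield nothing more. The change at this constant is abrupt. Below it, linearly many iterations suffice. Above it, the iteration can simulate any space-bounded computation. We then transfer these simulations to stopping problems with discount factor above $2\pi/(4+\pi)$.

The termination proof assigns an energy to the whole sequence of iterates, using the square root of the discrete Laplacian in the iteration index. The number $4/\pi$ is the limiting diagonal entry of that square root.

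## 2 OPTIMAL STOPPING PROBLEMS

Let $x_0,x_1,\ldots$ be an irreducible Markov chain on $S=\{1,\ldots,n\}$ with transition matrix $P=(p_{xy})$. Continuing at state $x$ earns $g(x)$, stopping earns $G(x)$, and rewards are discounted by $\alpha\in(0,1)$. The optimal value of continuing is the fixed point $Q^*$ of

$$FQ=g+\alpha P\max[G,Q].$$

We write $\nu$ for the steady-state distribution, reserving $\pi$ for the number. Let $D=\mathrm{diag}(\nu)$ and $\|J\|_D^2=J'DJ$. Let $\Phi$ be an $n\times K$ matrix whose columns are the basis functions. We assume throughout that these columns are linearly independent. The orthogonal projection onto their span is $\Pi=\Phi(\Phi'D\Phi)^{-1}\Phi'D$.

By Jensen's inequality, any stochastic matrix that preserves $\nu$ has norm one with respect to $\|\cdot\|_D$. Hence $\Pi F$ is a contraction of modulus $\alpha$, and there is a unique $r^*$ with

$$\Phi r^*=\Pi F(\Phi r^*).$$

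This is the limit identified by Tsitsiklis and Van Roy (1997).

## 3 LEAST-SQUARES POLICY ITERATION

### 3.1 THE ALGORITHM

For a vector $u$, let $C(u)$ be the diagonal matrix with entry 1 where $u$ is positive and 0 elsewhere. Given $r_k$, the greedy policy continues on the set indicated by $C_k=C(\Phi r_k-G)$. The algorithm evaluates this policy by solving the linear system

$$\Phi r_{k+1}=\Pi\Big(g+\alpha P\big(C_k\Phi r_{k+1}+(I-C_k)G\big)\Big). \tag{1}$$

Put $u_k=\Phi r_k-G$, $M=\alpha\Pi P$, and $b=\Pi(g+\alpha PG)-G$. Then (1) becomes

$$u_{k+1}=b+M\,C(u_k)\,u_{k+1}. \tag{2}$$

This is Newton's method for $u=b+Mu^+$, where $u^+=\max[u,0]$.

We also consider (2) for arbitrary $b$ and arbitrary $M$ with $\|M\|_D<1$, where $D$ is any positive diagonal matrix. Every step is then well defined, and $u=b+Mu^+$ has a unique solution $u^*$. We say that the iteration *terminates* if it reaches $u^*$, or equivalently if two consecutive iterates agree. There are finitely many matrices $C(u)$, so an iteration that does not terminate enters a cycle.

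### 3.2 TERMINATION THEOREMS

For $q\in[0,1]$, define

$$\alpha_q=\frac{2\pi}{8-(4-\pi)q}.$$

These numbers increase from $\alpha_0=\pi/4\approx0.785$ to $\alpha_1=2\pi/(4+\pi)\approx0.880$.

**Theorem 1** *Suppose that $p_{xx}\ge q$ for all $x\in S$ and that $\alpha\le\alpha_q$. Then, for all $g$, $G$, $\Phi$, and $r_0$:*

*(a) Algorithm (1) terminates at $r^*$.*

*(b) If $\alpha<\alpha_q$, it terminates within $Bn$ iterations, where $B$ depends only on $\alpha/\alpha_q$.*

The case $q=0$ covers every chain.

**Theorem 2** *Fix $\alpha,q\in(0,1)$ with $\alpha q>\alpha_1$, and consider stopping problems with $P=qI+(1-q)\mathbf 1\nu'$. Then:*

*(a) For some problem and some $r_0$, algorithm (1) cycles.*

*(b) For some sequence of problems and initial vectors with $n\to\infty$, it terminates, but only after $2^{\Omega(n)}$ iterations.*

*(c) If $\alpha$ and $q$ are rational, it is PSPACE-complete to decide termination from rational data $\nu,g,G,\Phi,r_0$.*

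Given any $\alpha>\alpha_1$, Theorem 2 applies with all $q$ sufficiently close to one. The critical discount factor for chains with holding probabilities at least $q<1$ therefore lies in $[\alpha_q,\alpha_1]$, and it tends to $2\pi/(4+\pi)$ as $q\to1$. The chains in Theorem 2 are reversible and aperiodic, with a spectral gap independent of $n$.

For the general iteration, the two bounds meet.

**Theorem 3** *Consider iteration (2) in $\Re^n$.*

*(a) If $\|M\|_D\le\pi/4$, it terminates for all $b$ and $u_0$. If the inequality is strict, it terminates within $Bn$ iterations, where $B$ depends only on $\|M\|_D$.*

*(b) Fix $c\in(\pi/4,1)$. Among instances with $\|M\|_2<c$, some cycle, some terminate only after $2^{\Omega(n)}$ iterations, and deciding termination from rational data is PSPACE-complete.*

Sections 3.3 and 3.4 prove Theorems 1 and 3(a). Section 3.5 proves Theorem 3(b), and Section 3.6 deduces Theorem 2.

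### 3.3 AN INEQUALITY FOR DELAYED DECISIONS

At a single state, policy iteration replaces $u_k^+$ by $u_k1\{u_{k-1}>0\}$, acting on a sign that is one iteration old. We bound the effect of this delay. The use of a quadratic form with negative off-diagonal entries is in the spirit of the multiplier method of Zames and Falb (1968).

Fix $N\ge2$ and consider real sequences indexed by the integers modulo $N$. Let $(\Delta f)_k=f_k-f_{k-1}$, and define

$$\Lambda=(\Delta'\Delta)^{1/2},\qquad \mathcal E(f,h)=f'\Lambda h,\qquad \mathcal E(f)=\mathcal E(f,f).$$

In the Fourier basis, $\Delta$ has eigenvalues $1-e^{-2\pi ij/N}$ for $j=0,\ldots,N-1$. The eigenvalues of $\Lambda$ are their moduli, $2\sin(\pi j/N)$. Thus $\mathcal E(f)=0$ exactly when $f$ is constant, and

$$f'\Delta h\le\sqrt{\mathcal E(f)\mathcal E(h)},\qquad \|\Delta f\|_2^2\le2\,\mathcal E(f). \tag{3}$$

When $t$ is an odd multiple of $\pi/N$, we have $\sum_{j=0}^{N-1}\sin(jt)=\cot(t/2)$. Therefore

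$$\Lambda_{k,k+m}=\frac2N\sum_{j=0}^{N-1}\sin\frac{\pi j}{N}\cos\frac{2\pi jm}{N}
=\frac1N\left(\cot\frac{(2m+1)\pi}{2N}-\cot\frac{(2m-1)\pi}{2N}\right).$$

This is negative for $1\le m\le N-1$. The diagonal entries equal

$$\kappa=\frac2N\cot\frac{\pi}{2N},\qquad\text{and}\qquad 1\le\kappa<\frac4\pi.$$

Consequently, for nonnegative $f$ and $h$,

$$\mathcal E(f)\le\kappa f'f,\qquad\text{and}\qquad \mathcal E(f,h)\le0\ \text{ if their supports are disjoint.} \tag{4}$$

**Lemma 1** *Let $u$ be a real sequence of period $N$, and let $v_k=u_k1\{u_{k-1}>0\}$. Then*

$$\mathcal E(v)\le\kappa^2\,\mathcal E(u),\qquad \mathcal E(u,v)\le\frac{1+\kappa}{2}\,\mathcal E(u).$$

**Proof.** Write $|u|=f^{++}+f^{+-}+f^{-+}+f^{--}$ by assigning $|u_k|$ to one of four sequences. The first superscript is the sign of $u_{k-1}$ and the second is the sign of $u_k$, with zero counted as negative. These sequences are nonnegative and have disjoint supports. With $w=v-u$,

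$$v=f^{++}-f^{+-},\qquad w=f^{--}-f^{-+}.$$

Let $(f,h)$ be either $(f^{+-},f^{--})$ or $(f^{-+},f^{++})$. In both cases, $f_k\ne0$ implies $f_{k-1}=h_{k-1}=h_k=0$. For every real $t$, relations (3) and (4) then give

$$\mathcal E(f)\le\kappa f'f=\kappa f'\Delta(f+th)\le\kappa\sqrt{\mathcal E(f)\,\mathcal E(f+th)}.$$

Set $\sigma=\sqrt{1-\kappa^{-2}}$. We obtain $\sigma^2\mathcal E(f)+2t\,\mathcal E(f,h)+t^2\mathcal E(h)\ge0$ for all $t$, and hence

$$|\mathcal E(f,h)|\le\sigma\sqrt{\mathcal E(f)\mathcal E(h)}.$$

Now expand $\mathcal E(v,w)$. The terms $\mathcal E(f^{++},f^{--})$ and $\mathcal E(f^{+-},f^{-+})$ are nonpositive by (4), so

$$
\begin{aligned}
\mathcal E(v,w)&\le\sigma\sqrt{\mathcal E(f^{++})\mathcal E(f^{-+})}+\sigma\sqrt{\mathcal E(f^{+-})\mathcal E(f^{--})}\\
&\le\sigma\sqrt{\mathcal E(f^{++})+\mathcal E(f^{+-})}\,\sqrt{\mathcal E(f^{-+})+\mathcal E(f^{--})}\\
&\le\sigma\sqrt{\mathcal E(v)\mathcal E(w)}.
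\end{aligned}
$$

The last step uses (4) again.

Put $V=\sqrt{\mathcal E(v)}$ and $W=\sqrt{\mathcal E(w)}$. Since $u=v-w$,

$$\mathcal E(u)\ge V^2+W^2-2\sigma VW\ge(1-\sigma^2)V^2,$$

which is the first assertion. For the second, note that $2\mathcal E(u,v)-\mathcal E(u)=V^2-W^2$. Thus

$$(1+\kappa)\mathcal E(u)-2\mathcal E(u,v)\ge(\kappa-1)V^2+(\kappa+1)W^2-2\kappa\sigma VW.$$

The right-hand side equals $(\sqrt{\kappa-1}\,V-\sqrt{\kappa+1}\,W)^2$. ∎

### 3.4 PROOF OF TERMINATION

For periodic sequences of vectors, define

$$\mathcal E_D(f,h)=\sum_xD_{xx}\,\mathcal E\big(f(x),h(x)\big).$$

We have $\mathcal E_D(f)=\sum_k\|(\Lambda^{1/2}f)_k\|_D^2$, where $\Lambda^{1/2}$ acts on the iteration index. A matrix $A$ applied to each term commutes with this action, so $\mathcal E_D(Af)\le\|A\|_D^2\,\mathcal E_D(f)$.

Let $\theta=\alpha/\alpha_q$ in the setting of Theorem 1, and $\theta=4\|M\|_D/\pi$ in that of Theorem 3(a). Take any sequence $u_k$ of period $N$. In the first setting, we require its terms to have the form $\Phi r_k-G$. Define

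$$e_k=u_k-u^*,\qquad d_k=C(u_{k-1})u_k-(u^*)^+.$$

We claim that

$$\mathcal E_D(e,Md)\le\theta_N\,\mathcal E_D(e),\qquad\text{where }\theta_N\le\theta\text{ and }\theta_N<1. \tag{5}$$

Constants do not affect $\mathcal E$, so Lemma 1, summed over coordinates, holds with $(e,d)$ in place of $(u,v)$. For Theorem 3(a), the Cauchy–Schwarz inequality gives (5) with $\theta_N=\kappa\|M\|_D$. For Theorem 1, we use $\Pi e_k=e_k$ and $\|P-qI\|_D\le1-q$ to obtain

$$
\begin{aligned}
\mathcal E_D(e,Md)&=\alpha q\,\mathcal E_D(e,d)+\alpha\,\mathcal E_D\big(e,(P-qI)d\big)\\
&\le\alpha\left(q\,\frac{1+\kappa}2+(1-q)\kappa\right)\mathcal E_D(e).
\end{aligned}
$$

The factor in parentheses is strictly increasing in $\kappa$ and equals $1/\alpha_q$ at $\kappa=4/\pi$. This proves (5).

**There are no cycles.** The iterates are eventually periodic. Along the periodic part, $e_k=Md_k$ for every $k$. Then (5) forces $\mathcal E_D(e)=0$, so that part is constant and the iteration terminates.

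**The error decays geometrically.** Assume now that $\theta<1$. Given a run of the algorithm, choose $N\ge2$ with $u_{N-1}=u^*$, and extend $u_0,\ldots,u_{N-1}$ periodically. The sequence $f=e-Md$ vanishes except at $k=0$. There $d_0=C(u^*)e_0$, so $\|f_0\|_D\le2\|e_0\|_D$ and

$$\mathcal E_D(f)=\kappa\|f_0\|_D^2\le6\|e_0\|_D^2.$$

By (5), $(1-\theta)\mathcal E_D(e)\le\mathcal E_D(e,f)$. The Cauchy–Schwarz inequality yields

$$\mathcal E_D(e)\le\frac{6\|e_0\|_D^2}{(1-\theta)^2}.$$

We return to the original run. Componentwise, $|C(u_{k-1})u_k-u_k^+|\le|u_k-u_{k-1}|$. For $k\ge1$, it follows that

$$\|e_k\|_D\le\|M\|_D\big(\|e_k\|_D+\|e_k-e_{k-1}\|_D\big).$$

In both settings $\|M\|_D<8/9$, so $\|e_k\|_D\le8\|e_k-e_{k-1}\|_D$. Using (3),

$$\sum_{k\ge0}\|e_k\|_D^2\le A\|e_0\|_D^2,\qquad A=\frac{769}{(1-\theta)^2}.$$

The same estimate applies when the run is started at $u_k$. The tail sums $T_k=\sum_{j\ge k}\|e_j\|_D^2$ thus satisfy $T_k\le A(T_k-T_{k+1})$, which gives

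$$\|e_{k+j}\|_D^2\le A(1-1/A)^j\|e_k\|_D^2. \tag{6}$$

**Linearly many iterations suffice.** We finish with a counting argument of the kind used for Newton's method by Radzik (1992). Let

$$s_k=\big\|(C(u_k)-C(u^*))u^*\big\|_D^2.$$

Wherever the two matrices differ, $|u^*(x)|\le|e_k(x)|$. Hence $s_k\le\|e_k\|_D^2$. The identity

$$e_{k+1}=MC(u_k)e_{k+1}+M\big(C(u_k)-C(u^*)\big)u^*$$

gives $\|e_{k+1}\|_D^2\le64s_k$. By (6), $s_{k+J}\le s_k/3$ for $J=1+\lceil A\ln(192A)\rceil$.

Each $s_k$ is a subset sum of the $n$ numbers $D_{xx}u^*(x)^2$. Order these numbers as $a_1\le\cdots\le a_n$, and let $S_i=a_1+\cdots+a_i$, with $S_0=0$. A subset sum in $(S_{i-1},S_i]$ must include a term of index at least $i$, and so exceeds $S_i/2$. Each of these $n$ intervals therefore contains at most one of $s_0,s_J,\ldots,s_{nJ}$. It follows that $s_{nJ}=0$ and $u_{nJ+1}=u^*$. This proves Theorems 1 and 3(a). ∎

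### 3.5 COMPUTATION ABOVE THE THRESHOLD

As in the cycles of Ben Gharbia and Gilbert (2012), we let a single incorrect decision pass from one coordinate to the next. Above $\pi/4$, a Hilbert-type matrix lets it grow as it travels. Such signals can then be connected at almost no cost in norm.

**Wires.** Fix $c\in(\pi/4,1)$ and a rational $a$ with $1/2<a<2c/\pi$. Then $\gamma=a/(1-a)$ lies in $(1,2)$. Fix a rational $\rho\in(1,\gamma)$. Define

$$H_{jk}=\frac{a}{1-2(j-k)},\qquad 0\le j,k<\ell.$$

The numbers $1/(1-2m)$ are the Fourier coefficients of $\frac{\pi}{2i}e^{i\omega/2}$ on $(0,2\pi)$. This function has constant modulus $\pi/2$, so Parseval's identity gives $\|H\|_2\le\pi a/2<c$ for every $\ell$.

**Networks.** Let $W$ be a square matrix with entries in $\{0,2/5\}$ and at most $L$ nonzero entries in each row and column. It defines a network of threshold units, whose binary state vector evolves by

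$$z\longmapsto 1\{Wz>1\}.$$

Give each unit $i$ a wire, consisting of coordinates $(i,0),\ldots,(i,\ell-1)$, and set $b(i,j)=-\rho^j$. To form $M$, start with a block diagonal matrix having one copy of $H$ for each wire. Then, for all $i$ and $i'$, overwrite the entry in row $(i,0)$ and column $(i',\ell-1)$ with $-(1-a)\rho^{1-\ell}W_{ii'}$. We have

$$\|M\|_2\le\frac{\pi a}2+\frac a{2\ell-1}+L\rho^{1-\ell}<c$$

for a suitable $\ell\ge2$ that does not depend on the number of units. Since $b<0$, the solution is $u^*=b$.

Suppose that the positive coordinates of the current iterate are $\{(i,k):z_i=1\}$, and let $u$ be the next iterate. The principal submatrix of $M$ on these coordinates is $aI$, so $u(i,k)=-\rho^k/(1-a)$ whenever $z_i=1$.

If $k<\ell-1$, then $u=b$ on the wires with $z_i=0$. On the other wires,

$$u(i,j)=-\rho^j+\frac{\gamma\rho^k}{2(j-k)-1}.$$

This is negative for $j\le k$. It is positive for $j=k+1$ because $\rho<\gamma$, and negative for $j\ge k+2$ because $\gamma<3$. Every signal therefore advances by one position.

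If $k=\ell-1$, the same formulas show that $u(i,j)<0$ for $j\ge1$, while

$$u(i,0)=-1+(Wz)_i\ne0.$$

Thus $\ell$ iterations of (2) carry out one update of the network. We start with $u_0=1$ on $\{(i,0):z_i=1\}$ and $u_0=-1$ elsewhere. No iterate then has a zero coordinate, and the iteration terminates exactly when the network eventually reaches $z=0$. Three units, all initially firing and with all weights equal to $2/5$, already produce a cycle.

**Machines.** We use a standard simulation of Turing machines by threshold units. Write the configuration of a fixed deterministic one-tape machine as a circular word of length $p\ge3$ over a finite alphabet $\Sigma$. The next symbol at position $t$ is a function $\psi$ of the triple centered at $t$. Let rejecting configurations persist forever, and leave $\psi$ undefined on triples that contain the accepting state.

Introduce a unit $(t,\tau)$ for each position $t$ and each triple $\tau=(\tau_{-1},\tau_0,\tau_1)$. For $j\in\{-1,0,1\}$, this unit receives weight $2/5$ from every unit $(t+j,\tau')$ with $\psi(\tau')=\tau_j$. We may take $L=3|\Sigma|^3$. Initially, the units describing the starting configuration fire.

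By induction, at most one unit fires at each position, and a unit fires precisely when all three of its symbols are confirmed. The network therefore follows the machine until acceptance. At that point some position falls silent. A silent position stays silent and silences its neighbors. Hence the network reaches zero if and only if the machine accepts, and it does not do so earlier.

The dimension is $O(p)$. A machine that accepts after running a binary counter gives $2^{\Omega(p)}$ iterations. A machine that decides quantified Boolean formulas in linear space gives PSPACE-hardness, since that language is PSPACE-complete (Stockmeyer and Meyer, 1973). For membership in PSPACE, run $2^n+1$ iterations, storing only the current sign pattern and a counter between linear solves. This proves Theorem 3(b). ∎

### 3.6 REALIZATION AS A STOPPING PROBLEM

Let $\beta=\alpha q$ and $c=\beta/(2-\beta)$. The hypothesis $\beta>2\pi/(4+\pi)$ is equivalent to $c>\pi/4$. Take an instance $(M,b)$ from Section 3.5, of dimension $K$ and with $\|M\|_2<c$. We reproduce its iterates in a stopping problem with $K$ basis functions and $4K+1$ states. The weights in $D$ are left unnormalized, which does not affect $\Pi$.

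For $i=1,\ldots,K$, introduce a state $i^+$ of weight $1-\beta$ and a state $i^-$ of weight 1. On these two groups of states, set

$$\Phi_\pm=I\pm M/c,\qquad G_\pm=\mp b/c.$$

The basis functions are independent because $\Phi_++\Phi_-=2I$. The matrix

$$R=(1-\beta)(\Phi_+'\Phi_-+\Phi_-'\Phi_+)=2(1-\beta)(I-M'M/c^2)$$

is positive definite.

We next add auxiliary states. Let $m$ be the weighted sum of the feature vectors defined so far, and let $t=1+m'R^{-1}m$. Add one state of weight $t$ with feature vector $-m/t$. The matrix $R-mm'/t$ is positive definite, so Gaussian elimination writes it as $\sum_{i=1}^K\delta_il_il_i'$ with all $\delta_i>0$. For each $i$, add two states of weight $\delta_i/2$, with feature vectors $l_i$ and $-l_i$. Using the subscript 0 for the auxiliary states, we have

$$\Phi_0'D_0\Phi_0=R,\qquad \Phi'D\mathbf 1=0.$$

Choose $G_0$ so large that $G_0>\Phi_0r$ whenever $\|r\|_2\le\|b\|_2/(1-c)$. Let $\nu$ be proportional to the weights, and put $P=qI+(1-q)\mathbf 1\nu'$. Then $\Phi'DP=q\Phi'D$, and so $\alpha\Pi P=\beta\Pi$.

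Let $C$ be any $K\times K$ diagonal matrix of zeros and ones. Let $u$ solve $u=b+MCu$, and set $r=Cu$. Note that $\|r\|_2\le\|b\|_2/(1-c)$. Let $\hat C$ describe the policy that continues at $i^+$ when $C_{ii}=1$, continues at $i^-$ when $C_{ii}=0$, and stops elsewhere. The vector $U=\Phi r-G$ has blocks

$$U_\pm=r\pm(b+Mr)/c=(C\pm I/c)u. \tag{7}$$

Since $(1-\beta)(1+1/c)=1/c-1$, checking the two values of $C_{ii}$ gives

$$(I-\beta C)U_+=-U_-,\qquad \big(I-\beta(I-C)\big)U_-=-(1-\beta)U_+.$$

It follows that

$$\Phi'D(I-\beta\hat C)U=-(1-\beta)(\Phi_+'U_-+\Phi_-'U_+)+\Phi_0'D_0U_0.$$

The right-hand side is affine in $r$, with linear part $-R+R=0$. It is therefore a vector $h$ that does not depend on $C$. Define the running reward by

$$g=(1-\beta)G+\Phi(\Phi'D\Phi)^{-1}h.$$

With this choice,

$$\Phi'D\big(\Phi r-g-\alpha P(G+\hat CU)\big)=\Phi'D(I-\beta\hat C)U-h=0.$$

Thus $r$ is the evaluation of the policy $\hat C$ in (1).

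By (7) and $c<1$, the vector $U_+$ has the signs of $u$, and $U_-$ has the opposite signs. Also $U_0<0$. If $u$ has no zero coordinate, the next greedy policy is therefore $\widehat{C(u)}$.

For a run $u_0,u_1,\ldots$ from Section 3.5, we conclude that $r_k=C(u_k)u_{k+1}$ is a run of algorithm (1). Because $u_{k+1}=b+Mr_k$, one run terminates if and only if the other does, and their lengths differ by at most one. For rational $\alpha$ and $q$, all the data are rational and computable in polynomial time. Membership in PSPACE follows as before. This proves Theorem 2. ∎

## 4 TWO FURTHER THRESHOLDS

### 4.1 PERIODIC STOPPING OPPORTUNITIES

The constant $\pi/4$ is itself exact for a class of stopping problems. Suppose that the chain passes cyclically through $m$ groups of states, called phases $0,\ldots,m-1$. Stopping is permitted only in phase 0, and each basis function is supported on one phase. The discount factor between stopping opportunities is $\alpha^m$.

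**Corollary 1** *In this class, policy iteration terminates if $\alpha^m\le\pi/4$. For each $c\in(\pi/4,1)$ and all sufficiently large $m$, it cycles on some problem with $\alpha^m=c$.*

**Proof.** Let $P_j$ be the block of transitions out of phase $j$, and let $\Pi_j$ be the projection in that phase. Eliminating phases $1,\ldots,m-1$ leaves iteration (2) on phase 0, with

$$M=\alpha^m\Pi_0P_0\cdots\Pi_{m-1}P_{m-1}.$$

Theorem 3(a) gives the first assertion.

For the second, take a cycling instance $(\bar M,\bar b)$ of dimension $K$ from Section 3.5, with $\|\bar M\|_2<c$. Put $j=\lfloor m/2\rfloor-1$ and $\eta=\cos^{2j}(\pi/(2j))$. Since $\eta\to1$ as $m\to\infty$, the matrix $T=\bar M/(c\eta)$ has norm at most one for large $m$. Define isometries from $\Re^K$ to $\Re^{3K}$ by

$$E_1r=(r,0,0),\qquad E_2r=(0,r,0),\qquad E_3r=\big(Tr,\,0,\,(I-T'T)^{1/2}r\big).$$

Use $3K$ equally weighted states per phase, and let every transition block be the identity. Choose $\Pi_{m-1},\ldots,\Pi_0$ to project, in that order, onto the ranges of:

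- $E_1$;
- $\cos t\,E_1+\sin t\,E_2$, for $t=\pi/(2j),\,2\pi/(2j),\ldots,\pi/2$;
- $\cos t\,E_2+\sin t\,E_3$, for the same values of $t$;
- $E_1$, repeated if $m$ is odd.

Each of the $2j$ intermediate projections carries one isometry to the next, multiplied by $\cos(\pi/(2j))$. Hence $M=c\eta E_1TE_1'=E_1\bar ME_1'$.

With $g=0$ we have $b=(M-I)G$, so $G$ can be chosen to make $b=(\bar b,-\mathbf 1,-\mathbf 1)$. This reproduces the cycle, with no zero coordinates. Finally, mix each transition block with a small multiple of the uniform transition matrix. The chain becomes irreducible, its steady-state distribution is uniform, and the finitely many strict signs along the cycle persist. ∎

### 4.2 QUADRATIC PROGRAMMING

Consider minimizing $\frac12y'Ly-b'y$ over $y\ge0$, where $L$ is symmetric and positive definite. Given a set of free coordinates, the primal-dual active set method finds the vector $y$ supported on that set for which $z=Ly-b$ vanishes there. The next free set is $\{i:y_i>z_i\}$.

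**Corollary 2** *This method terminates from every initial set if the spectral condition number of $L$ is at most*

$$\frac{4+\pi}{4-\pi}\approx8.32.$$

*For every larger condition number, it can cycle, and it can take exponentially many iterations to terminate.*

**Proof.** With $u=y-z$, the method is iteration (2) for $M=I-L$. Multiplying $(L,b)$ by a positive scalar leaves the sequence of sets unchanged. If the condition number is $\chi$, a suitable scalar gives $\|I-L\|_2=(\chi-1)/(\chi+1)$. Theorem 3(a) then proves the first assertion.

The stopping problems of Section 3.6 have iteration matrix $\beta\Pi$. Rescaling coordinates by $D^{1/2}$ preserves signs and makes $I-\beta\Pi$ symmetric, with eigenvalues $1$ and $1-\beta$. Its condition number is $1/(1-\beta)$, and $\beta$ may be any number in $(2\pi/(4+\pi),1)$. ∎

## 5 CONCLUSION

We have determined how much contraction policy iteration needs in the absence of monotonicity. For iteration (2), a modulus of $\pi/4$ suffices, and any larger modulus allows it to simulate space-bounded computation. In stopping problems, such simulations occur at every discount factor above $2\pi/(4+\pi)$. The difficulty belongs to the algorithm, since $Q$-learning converges on the same problems and projected value iteration does so at the geometric rate $\alpha$.

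One constant remains undetermined. For arbitrary chains, with stopping allowed at every step, we have shown only that the critical discount factor lies between $\pi/4$ and $2\pi/(4+\pi)$. By Theorem 3, raising the lower bound would require some property of $\Pi P$ beyond its norm.
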